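# Regret of Order $S^{3/2}$ for Reinforcement Learning with Symmetric Local Randomizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A personalized service can protect its users by having each of them pass her trajectory through a randomizer fixed in advance. For Markov decision processes (MDPs) with $S$ states, the best known regret bounds under this form of local differential privacy (LDP) grow as $S$ from below and as $S^2$ from above. The gap has been attributed to the use of model-based algorithms. We show that the exponent is $3/2$ for *symmetric* randomizers, which attach no meaning to the names of actions. This class contains the standard counter mechanisms and every randomizer of states and rewards. For stage-dependent MDPs with $A$ actions and an at least logarithmic horizon $H$, its minimax regret over $K$ episodes is $\widetilde\Theta(\min\{HK,\,H^{5/2}S^{3/2}\sqrt{AK}/\varepsilon\})$ when $\varepsilon\le1$. The lower bound holds for all learners, and an efficient model-based algorithm attains it. For time-homogeneous MDPs we obtain the same exponents of $S$, $A$, $K$ and $\varepsilon$, and improve the best known upper bound by a factor $\sqrt S$.

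## 1 Introduction

When reinforcement learning (RL) is used to recommend treatments or investments, a trajectory is a record of one person's health or wealth. Garcelon et al. [1] proposed to keep this record on the user's side. The user runs the learner's policy and returns only the output of a fixed $\varepsilon$-LDP randomizer. For $\varepsilon\le 1$, they proved a regret lower bound of $\Omega(H\sqrt{SAK}/\varepsilon)$. With Laplace noise added to reward, visit and transition counters, they achieved $\widetilde O(H^3S^2A\sqrt K/\varepsilon)$.

They conjectured that model-based algorithms cannot avoid a dependence of $S^2A\sqrt{KH}/\varepsilon$, and asked whether a model-free algorithm could close the gap [1, Sec. 5]. Richard [4] narrowed the range to $\Omega(HS\sqrt{AK}/\varepsilon)$ and $\widetilde O(H^2S^2\sqrt{AK}/\varepsilon)$, and also conjectured that the remaining factor $S$ calls for model-free methods.

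We find that this factor consists of two factors $\sqrt S$ with different causes. One comes from value functions that may overfit the privacy noise, and a model-based learner can remove it. The other arises because a fixed randomizer does not know which states are promising. With a symmetric randomizer, no learner can remove it.

**Contributions.**

**1)** We prove a regret lower bound of order $S^{3/2}\sqrt{AK}/\varepsilon$ for every symmetric randomizer and every learner (Thm. 2). It covers model-free reports such as observed returns.

**2)** We give an efficient algorithm that matches this bound in all five parameters, up to logarithms, for stage-dependent MDPs (Thm. 5). It allows arbitrary initial states and has no burn-in term.

**3)** For time-homogeneous MDPs its regret is $\widetilde O(H^2S^{3/2}\sqrt{AK}/\varepsilon)$.

**4)** On the unmodified Laplace reports of [1], its regret is $\widetilde O(H^2S^{3/2}\sqrt{A\min\{A,H\}K}/\varepsilon)$. This refutes the $S^2A$ conjecture. It is optimal for those reports up to $\sqrt{\min\{A,H\}}$ and logarithms.

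**Related Work.** For stage-dependent MDPs, [2, 3] obtain $\widetilde O(H^3S^2A\sqrt K/\varepsilon)$. The closest upper bound is that of [4], from which we take two devices: reporting one random stage, and discarding the counters of actions that the policy did not prescribe. Yang [5] proves $\Omega(H^2S\sqrt K/\varepsilon)$ for $A=2$, $S\gtrsim H^4$ and large $K$. The lower bounds of [4, 5] do not assume symmetry, but they are linear in $S$.

Like [5, 6], we choose a hidden pattern after the channel is fixed. The cost of not knowing a linear query in advance is studied in [7], and combination locks are classical (see [8]). Our algorithm relies on the principle that noisy answers prevent overfitting [9, 10], and on binary-tree noise [11, 12]. Value estimates that decrease across episodes appear in [13]. The small total movement of monotone iterates is used for variance reduction in [14].

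## 2 Preliminaries

We consider MDPs with $S$ states, $A\ge2$ actions, horizon $H\ge2$ and rewards in $[0,1]$, in two settings.

- In the *homogeneous* setting of [1, 4], rewards and transitions do not depend on the stage. A *decision point* is a state.
- In the *stage-dependent* setting of [2, 3], they may. A decision point is a pair (stage, state).

A *row* $x$ is a decision point together with an action. It has mean reward $r(x)$ and next-state distribution $p(\cdot|x)$. We write $V^\pi_h$ and $V^\star_h$ for the value functions.

**The interaction protocol.** In episode $k\in[K]$, the learner uses past reports and its own randomness to choose a deterministic Markov policy $\pi_k$. User $k$ draws $s_{1,k}$ from her own initial distribution. These distributions are arbitrary and fixed in advance. She runs $\pi_k$, obtains $X_k=(s_{h,k},a_{h,k},r_{h,k})_{h\le H}$, and reports $\mathcal M(X_k)$. The regret is
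$$\Delta(K)=\sum_{k=1}^K\big(V_1^\star(s_{1,k})-V_1^{\pi_k}(s_{1,k})\big).$$
Randomized Markov policies would not help the learner, which can draw their actions before the episode.

### 2.1 Symmetric Randomizers

The randomizer $\mathcal M$ is the same for all users. It is $\varepsilon$-LDP: $\mathbb P(\mathcal M(X)\in O)\le e^\varepsilon\,\mathbb P(\mathcal M(X')\in O)$ for all $X,X',O$. Throughout, $0<\varepsilon\le1$.

A *relabeling* $\phi$ assigns a permutation of the actions to each decision point. We write $\phi X$ for the trajectory with its actions renamed accordingly.

**Definition 1.** A randomizer $\mathcal M$ is *symmetric* if, for every relabeling $\phi$, there is a possibly randomized map $\Psi_\phi$ such that $\mathcal M(\phi X)$ and $\Psi_\phi(\mathcal M(X))$ have the same law for all $X$.

Any randomizer that reads only states and rewards is symmetric. An example is that of [4], with the sampled stage included in the report. A table of counts, returns or multi-step transitions indexed by rows, with the same noise applied independently to each entry, is also symmetric, since a relabeling only permutes its entries. This covers the Laplace and randomized response mechanisms of [1, 2, 3].

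**The Laplace family.** For $m\in[H]$, the randomizer $\mathcal L_m$ draws a uniform $m$-element set $\mathcal H\subseteq[H]$. Using only the stages in $\mathcal H$, it computes for each row the total reward $R(x)$, the number of visits $N^r(x)$, and the transition counts $N^p(x,s')$. Stage $H$ contributes no transition. It adds independent Laplace noise of scale
$$\sigma=6m/\varepsilon$$
to every entry, and reports the result together with $\mathcal H$. Each of the three tables has $\ell_1$ norm at most $m$, so $\mathcal L_m$ is $\varepsilon$-LDP. The Laplace mechanism of [1] is $\mathcal L_H$.

## 3 Lower Bound

**Theorem 2 (Lower Bound).** Let $L=\lceil18\ln(SAH)\rceil$, $H\ge2L$ and $K\ge1$. In each case below, for every learner there are an MDP and an initial distribution, common to all users, such that
$$\mathbb E\,\Delta(K)\ \ge\ c\,\min\Big\{HK,\ \frac{H^\alpha S^{3/2}\sqrt{AK}}{L^{7/2}\,\varepsilon}\Big\},$$
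where $c>0$ is a universal constant.

| Case | Setting | Randomizer | Condition | $\alpha$ |
|---|---|---|---|---|
| (a) | stage-dependent | any symmetric | $S\ge8$ | $5/2$ |
| (b) | stage-dependent | $\mathcal L_H$ | $S\ge8$ | $3$ |
| (c) | homogeneous | any symmetric | $S\ge7H$ | $1$ |
| (d) | homogeneous | $\mathcal L_H$ | $S\ge7L$ | $2$ |

The proof (App. B) uses wide combination locks of depth $L$. In each layer, one third of the states are inside the lock. The correct action sends the user to a random inside state of the next layer, and any other action sends her outside.

The learner may be told which states are inside, but the randomizer was fixed without this information. Its output therefore correlates with being inside only at order $S^{-1/2}$. Rewards would reveal progress, but a partly correct policy opens a lock with probability exponentially small in $L$. This is why reporting returns does not help.

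## 4 Exploration with Masked Counters

Let $Z\in\mathbb R^S$ be the noise in one row of the transition table after $n$ reports. For a fixed $V\in[0,H]^S$, the error $\langle Z,V\rangle$ has order $\sigma H\sqrt{Sn}$. A value function computed from the table depends on $Z$, so earlier analyses use the bound $H\|Z\|_1\approx\sigma HS\sqrt n$. We recover the smaller order by limiting what the planner can learn about $Z$.

### 4.1 Querying the Noisy Counters

Users report through $\mathcal L_m$. Set
$$\ell=\log_2(2SAHK),\qquad \tau=80\,\ell^{5/2}H\sqrt S.$$
A row is *active* in episode $k$ if $\pi_k$ prescribes it at some stage of $\mathcal H_k$. The true counters of inactive rows are zero, so the learner discards their reports.

Let $n_k(x)$ be the number of active episodes of $x$ before episode $k$. Let $\widetilde R_k,\widetilde N^r_k,\widetilde N^p_k$ be the sums of the reports over those episodes, and $R_k,N^r_k,N^p_k$ their noiseless versions. Put $N_k^p(x)=\sum_{s'}N_k^p(x,s')$.

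For an integer $i\ge1$, let $i^-$ be $i$ with its lowest binary one set to zero, and let $\mathcal D(i)=\{i,i^-,i^{--},\dots\}\setminus\{0\}$. For each row the learner draws independent standard Gaussians $\xi_{k,t}$. The $t$-th *query* $u_{k,t}\in\mathbb R^S$ to that row in episode $k$ receives the answer
$$Y_{k,t}=\big\langle \widetilde N^p_k(x,\cdot),u_{k,t}\big\rangle+\sigma\tau\sqrt{n_k(x)}\sum_{k'\in\mathcal D(k)}\ \sum_{t'\in\mathcal D(t)}\xi_{k',t'}.\tag{1}$$

**Definition 3.** Queries $(u_{k,t})_{k\le K,\,t\le T}$, with $T\le H$ and $u_{k,0}=0$, are *monotone* if they are coordinatewise nonincreasing in $k$ and satisfy $0\le u_{k,t}-u_{k,t-1}\le\lambda_t$ coordinatewise, for fixed numbers $\lambda_t$ with $\sum_t\lambda_t\le2H$.

**Proposition 4.** Fix a row $x$. Suppose the learner uses the transition reports of $x$ only through (1), and its queries are monotone whatever answers it receives. Then with probability at least $1-2e^{-4\ell}$, for all $k$ and $t$,
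$$\big|Y_{k,t}-\langle N^p_k(x,\cdot),u_{k,t}\rangle\big|\le320\,\ell^4\sigma H\sqrt{S\,n_k(x)}.$$

Up to logarithms, $KH$ adaptive monotone queries are thus answered as accurately as one fixed query. The proof is in App. C.

### 4.2 The Algorithm

Let $E_k(x)=700\,\ell^4\sigma\sqrt{S\,n_k(x)}$. Define $\operatorname{ucb}(M,N,E)$ as $(M+E)/(N-E)$ clipped to $[0,1]$ if $N>E$, and as $1$ otherwise.

**Algorithm 1 (Masked backward induction).** Start from $V_{0,h}=H-h+1$. In episode $k$, set $V_{k,H+1}=Q_{k,H+1}=0$ and query every row with $H\mathbf 1$, obtaining $Y_{k,1}$. Then, for $h=H,\dots,1$:

1. For each $(s,a)$, let $x$ be its row at stage $h$. If $h<H$, query $x$ with $H\mathbf 1+V_{k,h+1}$ and call the answer $Y$. Set
$$U_{k,h}(s,a)=\operatorname{ucb}\big(\widetilde R_k(x),\widetilde N^r_k(x),E_k(x)\big)+\mathbb 1_{\{h<H\}}\,H\operatorname{ucb}\Big(\frac{Y-Y_{k,1}}H,\frac{Y_{k,1}}H,E_k(x)\Big).$$
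2. In the stage-dependent setting, put $Q_{k,h}=U_{k,h}$ and
$$V_{k,h}(s)=\min\{\max_aQ_{k,h}(s,a),\ V_{k-1,h}(s)\}.$$
In the homogeneous setting, put $Q_{k,h}=\max\{U_{k,h},Q_{k,h+1}\}$ and
$$V_{k,h}(s)=\min\{\max_aQ_{k,h}(s,a),\ V_{k-1,h}(s),\ V_{k,h+1}(s)+1\}.$$
3. Let $\pi_{k,h}(s)$ maximize $Q_{k,h}(s,\cdot)$.

The algorithm stores a transition table and plans on it, using $\widetilde O(S^2AH)$ operations per episode. The masks are drawn by the learner, so they affect neither the users nor their privacy.

### 4.3 Regret Guarantees

**Theorem 5.** For every $m\in[H]$, every $K\ge1$ and every sequence of initial distributions, Alg. 1 with $\mathcal L_m$ satisfies
$$\mathbb E\,\Delta(K)\le C\ell^5\,\frac{H^2S^{3/2}\sqrt{AK}}{\varepsilon}\times\begin{cases}\sqrt{\min\{A,m\}}&\text{(homogeneous)},\\ \sqrt{Hm}&\text{(stage-dependent)},\end{cases}$$
where $C$ is a universal constant.

The proof is in App. D.

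## 5 Comparison of Randomizers

The table combines Thm. 2 with Thm. 5 for $m=1$ and $m=H$. It omits logarithms and the trivial cap $HK$, and uses the abbreviation $\mathsf R=S^{3/2}\sqrt{AK}/\varepsilon$.

| Setting | Randomizer | Lower bound | Upper bound | Previous upper bound |
|---|---|---|---|---|
| stage-dependent | best symmetric | $H^{5/2}\,\mathsf R$ | $H^{5/2}\,\mathsf R$ | $H^3S^2A\sqrt K/\varepsilon$ [2, 3] |
| stage-dependent | $\mathcal L_H$ | $H^3\,\mathsf R$ | $H^3\,\mathsf R$ | $H^3S^2A\sqrt K/\varepsilon$ [2, 3] |
| homogeneous | best symmetric | $H\,\mathsf R$ | $H^2\,\mathsf R$ | $H^2S^2\sqrt{AK}/\varepsilon$ [4] |
| homogeneous | $\mathcal L_H$ | $H^2\,\mathsf R$ | $H^2\sqrt{\min\{A,H\}}\,\mathsf R$ | $H^3S^2A\sqrt K/\varepsilon$ [1] |

**Choice of report.** For stage-dependent MDPs, one noisy transition per user is minimax optimal among all symmetric reports, up to logarithms. Reporting every stage with Laplace noise costs a further factor $\sqrt H$.

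**Model-based learning.** The upper bound in the last line falls below the conjectured $S^2A\sqrt{KH}/\varepsilon$ once $SA$ exceeds $H^4$ by a large enough polylogarithmic factor. Conversely, in the worst case no model-free learner with a symmetric randomizer has a smaller exponent of $S$ than Alg. 1.

## 6 Conclusion

With symmetric randomizers, the minimax regret of locally private tabular RL grows as $S^{3/2}$, and model-based planning attains this rate. Two questions remain. In the homogeneous setting, our bounds for the best symmetric randomizer differ by a factor $H$. Also, Thm. 2 does not cover randomizers that change between episodes or that interpret action names. For example, a learner could prescribe a reserved action at promising states and have the randomizer look for it. Our result shows that some such departure from a fixed symmetric $\varepsilon$-LDP randomizer is necessary for regret linear in $S$.

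# Appendix

## A Two Standard Tools

**Lemma 6.** Let $\mathbb P,\mathbb Q$ be laws of a finite sequence $(W_0,W_1,\dots)$ that agree on $W_0$. Let $\rho_i$ be the ratio of the conditional densities of $W_i$ given the past. If $\prod_i\mathbb E_{\mathbb Q}[\rho_i^2\mid W_{<i}]\le e$ on every path, then $\mathbb P(\mathcal E)\le\sqrt{e\,\mathbb Q(\mathcal E)}$ for every event $\mathcal E$.

*Proof.* The partial products of $\rho_i^2/\mathbb E_{\mathbb Q}[\rho_i^2\mid W_{<i}]$ form a $\mathbb Q$-martingale of mean one. Hence $\mathbb E_{\mathbb Q}\prod_i\rho_i^2\le e$, and Cauchy–Schwarz gives the claim. ∎

**Lemma 7.** If $z$ has independent standard Laplace entries and $c$ is fixed, then $\mathbb P(|\langle c,z\rangle|>y\|c\|_2)\le3e^{-y/2}$.

*Proof.* For $\|c\|_2=1$ we have $\mathbb Ee^{\pm\langle c,z\rangle/2}=\prod_i(1-c_i^2/4)^{-1}\le4/3$. Apply Markov's inequality. ∎

## B Regret Lower Bound (Proof of Thm. 2)

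**The instance.** There are $D$ layers of $3n$ states, a goal and a sink. Any further states are unreachable. The first $BL$ stages are divided into $B$ blocks of $L$ consecutive stages.

- In (a) and (b), take $D=H$, $B=\lfloor H/(2L)\rfloor$ and $n=\lfloor(S-2)/3\rfloor$. All layers use the same states.
- In (c), take the same $D$ and $B$. In (d), take $D=L$ and $B=1$. In both, the layers are disjoint and $n=\lfloor(S-2)/(3D)\rfloor$.

In all cases $n\ge2$ and $BL\le H/2$.

A state of layer $h$ is a pair $(i,y)\in[n]\times\mathbb Z_3$. A *key* $v=(v_h(i))\in\mathbb Z_3^{D\times n}$ gives it the *type* $y-v_h(i)$. We call types $0,1,2$ *waiting*, *inside* and *out*. Each *cell* $(h,i)$ with $h\le BL$ has a correct action $\theta(h,i)$. Given a set of blocks $\mathcal B\subseteq[B]$ and a number $q\le1/B$, the dynamics are as follows.

- At stage $h\le D$, a user who is not at the goal is in layer $h$, with a fresh uniform index $j_h\in[n]$.
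- Users begin as waiting. At the first stage of a block $b\in\mathcal B$, a waiting user becomes inside with probability $q/(1-q\,|\{b'\in\mathcal B:b'<b\}|)$. For $b=1$ this is part of the initial distribution. A user thus enters at most one block, and enters each $b\in\mathcal B$ with probability $q$.
- An inside user who plays $\theta(h,j_h)$ stays inside, or moves to the goal if $h$ ends the block. Any other action makes her out for good.
- After stage $D$, users not at the goal move to the sink. The goal and sink are absorbing. The reward is $1$ at the goal and $0$ elsewhere.

Let $\pi[h,i]$ be the action of $\pi$ at stage $h$ in the inside state with index $i$. Let $\Phi_b(\pi)$ be the probability, over uniform indices, that $\pi[h,j_h]=\theta(h,j_h)$ at every stage $h$ of block $b$. The expected regret of $\pi$ in one episode is
$$q\sum_{b\in\mathcal B}(H-bL)\big(1-\Phi_b(\pi)\big).\tag{2}$$
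We draw $\theta$ uniformly. The parameters $v$, $\mathcal B$ and $q$ are chosen below and may be known to the learner.

**The muted process.** In the *muted* process, a user who would reach the goal is instead treated as if she had played a wrong action. All rewards are then zero. A trajectory is determined by $\pi$ and by its states $(j,y)\in[n]^D\times\mathbb Z_3^D$. Let $\mathcal M^\circ(j,y)$ be the report on the trajectory with these states and action $1$ throughout.

In cases (a)–(c), each decision point can occur at only one stage of a muted trajectory. The trajectory under $\pi$ is therefore obtained from the one with action $1$ by a relabeling that depends only on $\pi$. By symmetry, its report is a post-processing of $\mathcal M^\circ(j,y)$ that depends only on $\pi$. The same holds in (d), where one permutes the entries and adds a vector, determined by $\pi$, for the counters at the sink. In the muted process we may thus assume that the learner receives $\mathcal M^\circ$ and does the post-processing itself.

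Let $\nu$ be the law of $\mathcal M^\circ$ at one fixed input, and let $f(j,y)$ be the density of $\mathcal M^\circ(j,y)$ with respect to $\nu$. Norms in this appendix are in $L^2(\nu)$. Privacy gives $e^{-\varepsilon}\le f\le e^\varepsilon$. Hence $\|f-1\|\le2\varepsilon$, and any two mixtures $g,g'$ of these densities satisfy
$$\chi^2(g\,\|\,g')\le e\,\|g-g'\|^2.\tag{3}$$

**Choosing the key.** For $h\le BL$, let $P_h$ be the set of earlier stages in the same block. Let $t^h\in\mathbb Z_3^D$ be the type sequence of a muted user whose last inside stage is $h$. Write $v(j)=(v_h(j_h))_{h\le D}$. Put $F_h=0$ if $P_h=\emptyset$, and otherwise
$$F_h=\mathbb E_j\big[f(j,v(j)+t^h)-f(j,v(j)+t^{h-1})\ \big|\ j_{P_h}\big].$$
This is the change in the report density caused by remaining inside for one more stage. The sequences $t^h$ and $t^{h-1}$ differ only in coordinate $h$.

Let $\zeta$ be a primitive cube root of unity, and expand
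$$f(j,y)-1=\sum_{u\in\mathbb Z_3^D}\hat f_u(j)\,\zeta^{u\cdot y},\qquad w_u=\mathbb E_j\|\hat f_u(j)\|^2.$$
Parseval's identity gives $\sum_uw_u\le4\varepsilon^2$. The difference inside $F_h$ equals $\sum_ud_u\hat f_u(j)\zeta^{u\cdot v(j)}$, where $|d_u|^2=3\cdot\mathbb 1_{\{u_h\ne0\}}$.

Take $v$ uniform, and expand $\|F_h\|^2$ using two index sequences $j,j'$ that agree on $P_h$ and are independent elsewhere. The mean of $\zeta^{u\cdot v(j)-u'\cdot v(j')}$ over $v$ is $1$ if $u=u'$ and $j=j'$ on $\operatorname{supp}u$. Otherwise it is $0$. Bounding each remaining inner product by the average of the two squared norms gives
$$\mathbb E_{v,j}\|F_h\|^2\le3\sum_{u:\,u_h\ne0}w_u\,n^{-|\operatorname{supp}u\setminus P_h|}.\tag{4}$$

Sum (4) over $h$. A vector $u$ with support size $d$ contributes for at most $d$ stages, each time with $|\operatorname{supp}u\setminus P_h|\ge\max\{1,d-L+1\}$. Since $n\ge2$, we have $d\,n^{-\max\{1,d-L+1\}}\le L/n$. Therefore
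$$\sum_h\mathbb E_{v,j}\|F_h\|^2\le12\,\varepsilon^2L/n.$$

For $\mathcal L_H$ there is a better bound. By Parseval, the right side of (4) is at most $n^{-1}\mathbb E_{j,y}\|f(j,y')-f(j,y)\|^2$, where $y$ is uniform and $y'$ adds one to coordinate $h$ of $y$. Changing one state moves the counters by at most $6$ in $\ell_1$. The two densities thus have ratio within $e^{\pm\varepsilon/H}$, and differ by at most $e(e^{\varepsilon/H}-1)\le6\varepsilon/H$.

Set $\kappa=4\varepsilon/\sqrt B$ in (a) and (c), and $\kappa=6\varepsilon/H$ in (b) and (d). In every case $\kappa\ge\varepsilon/H$, and we can fix a key $v$ with
$$\sum_h\mathbb E_j\|F_h\|^2\le BL\kappa^2/n.$$

**Quiet cells.** Let $\Gamma_b=\sum_{h\in\text{block }b}\|F_h\|$, a function of $j$. By Cauchy–Schwarz, $\sum_b\mathbb E_j\Gamma_b^2\le BL^2\kappa^2/n$. Let $\mathcal B$ be the set of blocks with $\mathbb E_j\Gamma_b^2\le2L^2\kappa^2/n$. Then $|\mathcal B|\ge B/2$.

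Call a cell $(h,i)$ of a block $b\in\mathcal B$ *quiet* if
$$\mathbb E_j[\Gamma_b\mid j_h=i]\le\gamma:=3L\kappa/\sqrt n.$$
By Jensen's and Markov's inequalities, at least $3/4$ of the cells at each stage of such a block are quiet.

For a set $O$ of cells, let $g_O$ be the muted report density when inside users advance exactly at the cells in $O$. Under $\pi$, this set is $\{c:\pi[c]=\theta(c)\}$. Telescoping over the last inside stage gives
$$g_O=g_\emptyset+q\sum_{b\in\mathcal B}\ \sum_{h\in\text{block }b}\mathbb E_j\big[\mathbb 1\{(h',j_{h'})\in O\text{ for all }h'\in P_h\}\,F_h\big].$$
Adding or removing a cell $(h,i)$ changes indicators only in its own block, and only when $j_h=i$. Hence, if $O$ and $O'$ differ in $d$ cells, all of them quiet,
$$\|g_O-g_{O'}\|\le d\,q\gamma/n.\tag{5}$$
We now set
$$q=\min\Big\{\frac1B,\ \frac1{10L^2\kappa}\sqrt{\frac{n^3A}K}\Big\}.$$

**Lemma 8.** In the muted process, $\mathbb E\,\Phi_b(\pi_k)\le2(SAH)^{-4}$ for all $k\le K$ and $b\in\mathcal B$.

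*Proof.* Fix a set $J$ of at most $L$ quiet cells. Let $\mathcal E$ be the event that $\pi_k[c]=\theta(c)$ for all $c\in J$. Let $\mathbb P$ be the law of the muted process.

Define $\mathbb Q$ by one change. In episode $l$, a cell $c\in J$ lets a user advance only if $\pi_l[c]=\theta(c)$ *and* this action was prescribed at $c$ in more than $4K/A$ of the episodes $1,\dots,l$.

Let $d_l$ be the number of cells on which the two rules differ in episode $l$. On every path, $d_l\le L$ and $\sum_ld_l\le4KL/A$. By (3) and (5), the conditional $\chi^2$ divergences sum to at most
$$e\cdot\frac{4KL^2}A\cdot\frac{q^2\gamma^2}{n^2}\le\frac{36e}{100}<1.$$
Lem. 6, with $\theta$ and the learner's seed as $W_0$, gives $\mathbb P(\mathcal E)\le\sqrt{e\,\mathbb Q(\mathcal E)}$.

To bound $\mathbb Q(\mathcal E)$, fix $\theta$ outside $J$ and all other random seeds. The run then depends on $\theta_J$ only through questions of the form "is $\theta(c)=a$?". Such a question is asked when the count of $a$ at $c$ first exceeds $4K/A$, so each cell receives fewer than $A/4$ of them. Add a final question about $\pi_k[c]$. This makes at most $\lceil A/4\rceil\le A/2$ questions per cell.

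On $\mathcal E$, every cell receives a positive answer. Given the position of the first positive answer for each cell, one can replay the run and recover $\theta_J$. At most $(A/2)^{|J|}$ values of $\theta_J$ therefore lead to $\mathcal E$, and $\mathbb Q(\mathcal E)\le2^{-|J|}$.

Apply this to the quiet cells on a uniform path through block $b$. Each of its $L$ cells is independently quiet with probability at least $3/4$, so
$$\mathbb E\,\Phi_b(\pi_k)\le\sqrt e\,\Big(\frac14+\frac3{4\sqrt2}\Big)^L\le2\,(0.8)^L\le2(SAH)^{-4}.\qquad∎$$

**Finishing the proof.** We return to the original reports $\mathcal M(X)$. For fixed $\theta$ and $\pi$, couple the real and muted trajectories so that they agree unless the goal is reached. This happens with probability $\eta=q\sum_{b\in\mathcal B}\Phi_b(\pi)$.

All report densities with respect to $\nu$ lie in $[e^{-\varepsilon},e^\varepsilon]$. The real and muted report densities thus differ by at most $\eta(e^\varepsilon-e^{-\varepsilon})\le2.4\,\varepsilon\eta$. As in (3), the KL divergence of the muted report from the real one is at most
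$$16\varepsilon^2\eta^2\le16\varepsilon^2q^2B\sum_{b\in\mathcal B}\Phi_b(\pi).$$
Our choice of $q$ gives $\varepsilon^2q^2K\le H^2S^3A/100$. By the chain rule and Lem. 8, the joint laws of $\theta$ and the transcript satisfy
$$\mathrm{KL}(\text{muted}\,\|\,\text{real})\le32\,\varepsilon^2q^2KB^2(SAH)^{-4}\le1/100.$$
Pinsker's inequality and Lem. 8 now give $\mathbb E\,\Phi_b(\pi_k)\le1/2$ in the real process. By (2), some $\theta$ has
$$\mathbb E\,\Delta(K)\ge\frac{qBHK}8=\frac18\min\Big\{HK,\ \frac{HB\,n^{3/2}\sqrt{AK}}{10L^2\kappa}\Big\}.$$
In cases (a)–(d), the quantity $Bn^{3/2}/\kappa$ has order $S^{3/2}/\varepsilon$ times $(H/L)^{3/2}$, $H^2/L$, $L^{-3/2}$ and $HL^{-3/2}$, respectively. This proves Thm. 2. ∎

## C Concentration for Masked Queries (Proof of Prop. 4)

We omit the row $x$ from the notation. Let $\sigma z_{l,s'}$ be the noise in its transition report in episode $l$, so that $z\in\mathbb R^{K\times S}$ has independent standard Laplace entries. Let $\psi_k\in\mathbb R^K$ be the indicator of the active episodes before $k$, divided by $\sqrt{n_k}$. Set $\psi_k=0$ if $n_k=0$ or $k=0$, and set $u_{0,t}=u_{1,t}$. Then
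$$\langle\widetilde N_k^p-N_k^p,\,u_{k,t}\rangle=\sigma\sqrt{n_k}\,\langle\psi_k\otimes u_{k,t},\,z\rangle.$$
Define
$$c_{k,t}=\psi_k\otimes(u_{k,t}-u_{k,t^-})-\psi_{k^-}\otimes(u_{k^-,t}-u_{k^-,t^-}).$$
The sum of $c_{k',t'}$ over $\mathcal D(k)\times\mathcal D(t)$ telescopes to $\psi_k\otimes u_{k,t}$. With $g_{k,t}=\xi_{k,t}+\langle c_{k,t},z\rangle/\tau$, Eq. (1) becomes
$$Y_{k,t}=\langle N^p_k,u_{k,t}\rangle+\sigma\tau\sqrt{n_k}\sum_{(k',t')\in\mathcal D(k)\times\mathcal D(t)}g_{k',t'}.\tag{6}$$

**Bounding the increments.** We claim that on every run
$$\sum_{k,t}\|c_{k,t}\|_2^2\le16\,\ell^3SH^2=\Big(\frac{\tau}{20\ell}\Big)^2.\tag{7}$$
Fix $t$. Write $\Lambda_t=\sum_{t^-<t'\le t}\lambda_{t'}$ and $w_k=u_{k,t}-u_{k,t^-}\in[0,\Lambda_t]^S$. Then
$$\|c_{k,t}\|_2^2\le2S\Lambda_t^2\,\|\psi_k-\psi_{k^-}\|_2^2+2\Lambda_t\,\|w_k-w_{k^-}\|_1.$$
Sum over all $k$ for which $(k^-,k]$ has a given length. These intervals are disjoint, and the two terms are bounded as follows.

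- If $n_{k^-}>0$, then $\|\psi_k-\psi_{k^-}\|_2^2=2-2\sqrt{n_{k^-}/n_k}\le\ln(n_k/n_{k^-})$. At most one interval has $n_{k^-}=0<n_k$. The squared distances therefore sum to at most $1+\ln K\le\ell$.
- Both $u_{k,t}$ and $u_{k,t^-}$ are nonincreasing in $k$ and lie in $[0,2H]^S$. The $\ell_1$ distances therefore sum to at most $4SH$.

The total is at most $2\ell S\Lambda_t^2+8SH\Lambda_t$. Next sum over all $t$ for which $(t^-,t]$ has a given length. Their $\Lambda_t$ sum to at most $2H$, which gives $8\ell SH^2+16SH^2\le16\ell SH^2$. There are at most $\ell^2$ pairs of lengths, so (7) follows.

**Change of measure.** Let $\omega$ collect all random seeds other than $z$ and this row's $\xi$. By (6), the policies, trajectories and queries are functions of $(\omega,g)$. Moreover, $c_{k,t}$ depends only on $\omega$ and the entries of $g$ that precede $(k,t)$ lexicographically.

Let $\mathcal E$ be the event that $|\langle c_{k,t},z\rangle|>20\ell\|c_{k,t}\|_2$ for some $(k,t)$. We compare three laws of $(\omega,z,g)$. They agree on $(\omega,z)$, and in each of them $g_{k,t}$ is conditionally Gaussian with variance one. Its conditional mean is:

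- $\langle c_{k,t},z\rangle/\tau$ under the true law $\mathbb P$;
- the same number, clipped to absolute value $20\ell\|c_{k,t}\|_2/\tau$, under $\mathbb P'$;
- zero under $\mathbb Q$.

The first two processes can be coupled to agree until clipping first occurs, so $\mathbb P(\mathcal E)=\mathbb P'(\mathcal E)$. Under $\mathbb Q$, all the $c_{k,t}$ are independent of $z$, so Lem. 7 gives $\mathbb Q(\mathcal E)\le3KHe^{-10\ell}$.

The likelihood ratio of a unit Gaussian shifted by $\mu$ has second moment $e^{\mu^2}$. By (7), the squared shifts under $\mathbb P'$ sum to at most one. Lem. 6 yields
$$\mathbb P(\mathcal E)\le\sqrt{3eKH}\,e^{-5\ell}\le e^{-4\ell}.$$

**Finishing the proof.** The sum in (6) has at most $\ell^2$ terms. Outside $\mathcal E$, its shifts add up to at most $\ell$ in absolute value, by (7) and Cauchy–Schwarz. Its Gaussians $\xi$ add up to at most $\ell\sqrt{10\ell}$ in absolute value for all $(k,t)$, except with probability $2KHe^{-5\ell}\le e^{-4\ell}$. The error in (6) is then at most
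$$4\ell^{3/2}\sigma\tau\sqrt{n_k}=320\,\ell^4\sigma H\sqrt{Sn_k}.\qquad∎$$

## D Regret Upper Bound (Proof of Thm. 5)

**Monotonicity:** Whatever the answers, $V_{k,h}$ lies in $[0,H]^S$ and is nonincreasing in $k$. In the stage-dependent setting a row receives at most two queries per episode, and Def. 3 holds with $\lambda=(H,H)$.

In the homogeneous setting we also have $V_{k,h+1}\le V_{k,h}\le V_{k,h+1}+1$. The upper bound is enforced by the update. The lower bound follows by induction on $k$, since
$$\max_aQ_{k,h}\ge\max_aQ_{k,h+1}\ge V_{k,h+1},\qquad V_{k-1,h}\ge V_{k-1,h+1}\ge V_{k,h+1}.$$
Def. 3 then holds with $\lambda=(H,1,\dots,1)$. Thus Prop. 4 applies to every row.

**Good Event:** Let $\mathcal G$ be the event that, for every row and every $k\le K$, the conclusion of Prop. 4 holds together with
$$|\widetilde R_k-R_k|,\ |\widetilde N^r_k-N^r_k|\le20\ell\sigma\sqrt{n_k},\qquad|R_k-N^r_k\,r|\le\sqrt{3\ell N_k^r},$$
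$$\|N^p_k(x,\cdot)-N^p_k(x)\,p(\cdot|x)\|_1\le4\sqrt{S\ell N_k^p(x)}.$$

Activity is decided before the noise is drawn, so the noises in successive active episodes are i.i.d., and Lem. 7 gives the first bound. Since $\mathcal H_k$ can be drawn before the episode, the successive recorded outcomes of a row are also i.i.d. Hoeffding's inequality gives the other two bounds, using a union bound over $2^S$ sign vectors for the last.

After a union bound over sample sizes, each of the three bounds fails with probability at most $e^{-4\ell}$ per row. Hence $\mathbb P(\mathcal G^c)\le5SAHe^{-4\ell}\le1/(HK)$.

**Optimism:** Suppose that $\mu\in[0,1]$, $N\ge0$, $|\widehat N-N|\le E$ and $|\widehat M-N\mu|\le E$. Then
$$\mu\le\operatorname{ucb}(\widehat M,\widehat N,E)\le\mu+\min\{1,8E/N\},\tag{8}$$
where the minimum is $1$ if $N=0$. The left inequality follows from $\widehat M+E\ge(\widehat N-E)\mu$. The right one is trivial unless $N>8E$, and then
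$$\frac{N\mu+2E}{N-2E}-\mu\le\frac{4E}{N-2E}\le\frac{8E}N.$$

We have $N^r_k(x),N^p_k(x)\le m\,n_k(x)$ and $\sigma\ge6m$. On $\mathcal G$, both calls to ucb in Alg. 1 therefore meet the hypotheses of (8) with $E=E_k(x)$. For the first call, $(N,\mu)=(N^r_k(x),r(x))$. For the second, $(N,\mu)=(N^p_k(x),\langle p(\cdot|x),V_{k,h+1}\rangle/H)$.

Put $\beta^r_k=\min\{1,8E_k/N^r_k\}$ and $\beta^p_k=\min\{1,8E_k/N^p_k\}$. We obtain
$$0\le Q_{k,h}(s,a)-r(x)-\langle p(\cdot|x),V_{k,h+1}\rangle\le\beta^r_k(x)+\mathbb 1_{\{h<H\}}H\beta^p_k(x).\tag{9}$$
In the homogeneous setting, the maximum with $Q_{k,h+1}$ preserves the upper bound by backward induction, because $V_{k,h+2}\le V_{k,h+1}$.

Induction on $k$, and backward on $h$, now gives $V_{k,h}\ge V^\star_h$. In the homogeneous setting this also uses $V_h^\star\le V_{h+1}^\star+1$, which holds because one extra final step earns at most $1$.

**Regret Decomposition:** The policy is greedy, so $V_{k,h}(s)\le Q_{k,h}(s,\pi_{k,h}(s))$. Let $x_{h,k}$ be the row visited at stage $h$ of episode $k$. Unrolling (9) along $\pi_k$, and charging $HK$ to $\mathcal G^c$, gives
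$$\mathbb E\,\Delta(K)\le1+\mathbb E\sum_k\Big(\sum_{h\le H}\beta^r_k(x_{h,k})+H\sum_{h<H}\beta^p_k(x_{h,k})\Big).$$
Each stage belongs to $\mathcal H_k$ with probability $m/H$, independently of the past and of the trajectory. The right side therefore equals
$$1+\frac Hm\,\mathbb E\sum_x\sum_k\Big((N^r_{k+1}-N^r_k)\,\beta^r_k+H\,(N^p_{k+1}-N^p_k)\,\beta^p_k\Big)(x).$$

Rows that are never active contribute nothing. For any other row, let $\bar E=E_{K+1}(x)$, so that $\bar E\ge m$. Either counter $N_k$ grows by at most $m$ per episode, hence
$$\beta_k\le\frac{16\bar E}{N_k+8\bar E}\le\frac{16\bar E}{N_{k+1}}.$$
Summing over the episodes in which the counter grows, $\sum_k(N_{k+1}-N_k)/N_{k+1}\le1+\ln(KH)\le\ell$. Since $\sigma/m=6/\varepsilon$, we conclude that for a universal constant $C'$,
$$\mathbb E\,\Delta(K)\le1+C'\ell^5\,\frac{H^2\sqrt S}{\varepsilon}\ \mathbb E\sum_x\sqrt{n_{K+1}(x)}.$$

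In the homogeneous setting there are $SA$ rows, and at most $S\min\{A,m\}$ are active in each episode. By Cauchy–Schwarz, the last sum is at most $S\sqrt{A\min\{A,m\}K}$. In the stage-dependent setting there are $SAH$ rows, of which $Sm$ are active in each episode, so the sum is at most $S\sqrt{AHmK}$. This proves Thm. 5. ∎
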